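# Characterization of the optimal accuracy and cut-off frequency of common-pole discretizations of time-delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider discretizations used to predict the $\mathcal H_\infty$ norm of a time-delay system. They replace all exponentials $e^{\lambda t}$, $|t|\le1$, by rational functions with $d$ common poles, chosen independently of the system. We determine the smallest uniform error on a frequency band $|\omega|\le\Omega$, up to an absolute constant factor, for all $d$ and $\Omega$. The lower bound follows from a winding number argument with localized Mathieu functions, and it is matched by an explicit barycentric formula. For $d=2N$, a fixed tolerance $\delta\le1/2$ and large $N$, the optimal cut-off frequency is
$$\pi N-\tfrac1\pi\left(\log\tfrac1\delta-\tfrac12\log\log\tfrac1\delta+O(1)\right)\log N ,$$
whereas the Chebyshev collocation of Michiels and Gumussoy reaches $2N+o(N)$. Within this class their cut-off frequency can thus be improved by the asymptotic factor $\pi/2$, and by no more. For even $d$, Hamiltonian symmetry and modulus at most one on the whole imaginary axis can be imposed together, at the cost of one pole and a factor logarithmic in the error.

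## 1. Introduction

Robust control design requires many evaluations of $\mathcal H_\infty$ norms, so the size of the underlying eigenvalue problems matters. Consider the transfer function
$$G(j\omega)=C\Big(j\omega I-A_0-\sum_{i=1}^mA_ie^{-j\omega\tau_i}\Big)^{-1}B+De^{-j\omega\tau_0},\tag{1.1}$$
with $n$ states and delays scaled to $[0,1]$. Michiels and Gumussoy [10] compute its norm by a predictor-corrector method. Following [2], their predictor collocates an operator on $[-1,1]$ at $2N+1$ points, which gives a matrix of size $2n(2N+1)$.

They show that this amounts to replacing each $e^{\lambda t}$ by a rational function $p_N(t;\lambda)$ of degree $2N$ whose poles do not depend on $t$. The common poles make the size of the matrix independent of $m$. The number $N$ is then read from a computed plot of the *cut-off frequency*, at which the error of $p_N$ reaches a tolerance $\delta$ [10, §4.3].

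In this article we determine how much any discretization of this kind can achieve.

**Definition 1.1.** A *scheme of order $d$* is a family $p(t;\lambda)=P_t(\lambda)/Q(\lambda)$, $t\in[-1,1]$, where $P_t$ and $Q\not\equiv0$ are complex polynomials of degree at most $d$. No regularity in $t$ is required. We set
$$\operatorname{err}(p,\Omega)=\sup_{|t|\le1,\ |\omega|\le\Omega}|e^{j\omega t}-p(t;j\omega)|,\qquad E_d(\Omega)=\inf_p\operatorname{err}(p,\Omega).$$
The cut-off frequency is $\omega^\delta(p)=\sup\{\Omega:\operatorname{err}(p,\Omega)<\delta\}$. The scheme is *symmetric* if
$$p(-t;j\omega)=p(t;-j\omega)=\overline{p(t;j\omega)}.$$
It is *admissible* if, in addition, $p(0;\cdot)=1$ and $|p(t;j\omega)|\le1$ for all $t$ and all real $\omega$.

Symmetry preserves the Hamiltonian structure of the spectrum, and a bound by one is the hypothesis under which the level set iteration is justified [10, Propositions 3.3 and 4.1].

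For $a\ge\Omega$ define
$$L(a)=\frac2\pi\int_0^\Omega\sqrt{\frac{a^2-x^2}{\Omega^2-x^2}}\,dx,\qquad S(a)=\int_\Omega^a\sqrt{\frac{a^2-x^2}{x^2-\Omega^2}}\,dx,\qquad \varepsilon(a)=\frac{e^{-S(a)}}{\sqrt{1+a-\Omega}}.$$
For $\ell\ge2\Omega/\pi$, let $a_\ell$ solve $L(a_\ell)=\ell$. It is the semi-major axis of the ellipse with foci $\pm\Omega$ and perimeter $2\pi\ell$. Our main result, Theorem 3.3, states that
$$E_d(\Omega)\asymp\varepsilon(a_{d+1})\quad\text{for }0<\Omega<\tfrac\pi2(d+1),$$
with absolute constants, and that $E_d(\Omega)=1$ for all larger $\Omega$.

Several earlier results are closely related. Polynomials need $\pi$ points per wavelength [3], and prolate spheroidal functions or conformal maps recover a factor $\pi/2$ in interpolation and quadrature [18, 5]. The leading term $\pi N$ is therefore expected. Haut, Babb, Martinsson and Wingate [6] construct approximations of $e^{j\omega t}$ with poles independent of $t$ and point out the Nyquist constraint. For a single $t$ and unitary approximants, Jawecki and Singh [8] find the frequency at which the error becomes maximal and the asymptotic error at small bandwidth, and [7] fits the intermediate range experimentally. Shared real poles for decaying exponentials are treated in [4], and links between collocation and Padé approximation of delays in [14].

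Logarithmic transitions and elliptic exponents are also known for the eigenvalues of time and frequency limiting [9, 1]. These $L^2$ results do not directly give our lower bound. A uniform error $\delta$ only bounds the corresponding operator norm by a multiple of $\delta\sqrt\Omega$, which is uninformative for fixed $\delta$ and large $\Omega$. To our knowledge, matching bounds for $E_d(\Omega)$ and the second term of the optimal cut-off frequency are new.

Section 2 contains the lower bound and Section 3 the constructions. Section 4 derives the consequences for the algorithm of [10]. Section 5 discusses one-sided approximation and the limitations of the results.

### Notations and assumptions

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $\sigma_1(\cdot)$ | largest singular value |
| $f\lesssim g$ | $f\le cg$ with an absolute constant $c$ |
| $f\asymp g$ | $f\lesssim g$ and $g\lesssim f$ |
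| $\hat m(\omega)$ | $\int_{-1}^1e^{j\omega t}m(t)\,dt$ |
| $b,\ \gamma$ | $\sqrt{a^2-\Omega^2}$ and $a-\Omega$ |

The *band* is the interval $[-\Omega,\Omega]$. We use two standard facts.

**(F1)** Along a real interval containing none of its zeros, the argument of a polynomial of degree at most $d$ changes by at most $\pi d$.

**(F2)** In a fixed semialgebraic family of real functions of one variable, the number of intervals of monotonicity is bounded independently of the parameters [16, Chapter 3]. Hence $\operatorname{Var}f\lesssim\sup|f|$ on any interval of continuity. We apply this to the real and imaginary parts of fixed expressions built from arithmetic operations and square roots.

## 2. Theoretical basis

### 2.1. Two elliptic integrals

We have $L(a)=\frac1\pi\int_0^\pi\sqrt{a^2-\Omega^2\cos^2\theta}\,d\theta$. Consequently,
$$L(\Omega)=\tfrac2\pi\Omega,\qquad \tfrac2\pi a\le L(a)\le a .$$
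We will also use $\gamma a\le b^2\le2\gamma a$.

Differentiation gives $L'(a)=\frac2\pi\mathbf K(\Omega/a)$ and $S'(a)=\mathbf K(b/a)$, where $\mathbf K$ is the complete elliptic integral of the first kind. Thus $L$ is increasing and concave, $S$ is increasing and convex, and $\varepsilon$ is decreasing. From $\mathbf K\ge\pi/2$ and $\log4\le\mathbf K(k)+\log\sqrt{1-k^2}\le\pi/2$ [11, §19.9] we obtain
$$\max\Big\{1,\frac2\pi\log\frac{4a}b\Big\}\le L'(a)\le1+\frac2\pi\log\frac ab,\qquad \frac\pi2\le S'(a)\le\frac\pi2+\log\frac a\Omega.\tag{2.1}$$

### 2.2. Properties of a Mathieu function

The lower bound needs a superposition of the exponentials that oscillates many times on the band without being too small there. For $a>\Omega$, let $y$ solve
$$y''+qy=0,\qquad q(\theta)=a^2-\Omega^2\cos^2\theta,\qquad y(0)=b^{-1/2},\quad y'(0)=0.\tag{2.2}$$
Let $\vartheta$ be the continuous argument of $\sqrt q\,y-jy'$ with $\vartheta(0)=0$. Then $\vartheta'=\sqrt q-\frac{q'}{4q}\sin2\vartheta$, so that
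$$|\vartheta(\pi)-\pi L(a)|\le\log(a/b).\tag{2.3}$$

We call $a$ *characteristic of index $\ell$* if $\vartheta(\pi)=\ell\pi$ for an integer $\ell\ge1$. Equivalently, $y'(\pi)=0$ and $y$ has $\ell$ zeros in $(0,\pi)$. In that case $y$ is a Mathieu function, and $y(\pi-\theta)=\pm y(\theta)$.

We need estimates that are uniform in all parameters, and use the following form of the Liouville–Green approximation.

**Lemma 2.1.** *Let $y$ be a real solution of $y''+qy=0$ on an interval where $q$ is any smooth real function without zeros. Put*
$$\rho=|q|^{1/4},\qquad h=\rho'/\rho^3,\qquad \mathcal E=\rho^2y^2+y'^2/\rho^2,$$
*and assume $\sup|h|+\operatorname{Var}h+\int|h|\,|d\log\rho|\lesssim1$. Let $s_1<s_2$. If $q>0$, then $\mathcal E(s_2)\asymp\mathcal E(s_1)$. If $q<0$, then $\mathcal E(s_2)\lesssim\mathcal E(s_1)\exp\big(2\int_{s_1}^{s_2}\sqrt{|q|}\big)$.*

**Proof.** Put $Z=\rho y$, and let a dot denote differentiation with respect to $\int\rho^2$. Then
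$$\dot Z=hZ+y'/\rho,\qquad \ddot Z=(\dot h+h^2-\operatorname{sign}q)Z .$$
Hence $Z^2+\dot Z^2\asymp\mathcal E$, and the logarithmic derivative of $Z^2+\dot Z^2$ has modulus at most $1-\operatorname{sign}q+|\dot h|+h^2$. Integration gives both assertions. $\square$

**Lemma 2.2.** *Let $a$ be characteristic with $\gamma\ge1/2$, and put $f(\omega)=\int_0^\pi e^{j\omega\cos\sigma}y(\sigma)\,d\sigma$. Then*
$$\sqrt q\,y^2+y'^2/\sqrt q\asymp1\quad\text{on }[0,\pi],\tag{2.4}$$
*and there is a constant $\mu$ such that*
$$f(\Omega\cos\theta)=\mu\,y(\theta),\qquad|\mu|\gtrsim b^{-1/2}e^{-S(a)}.\tag{2.5}$$

**Proof.** Since $\gamma\ge1/2$, we have $a\le2b^2$. On $[0,\pi]$,
$$|h|=\frac{\Omega^2|\sin\theta\cos\theta|}{2q^{3/2}}\le\frac\Omega{2q}\le\frac{b^2}q\le1 .$$
As $q$ has two intervals of monotonicity, $\int|h|\,|d\log\rho|\le1/2$. The variation of $h$ is bounded by (F2), applied in the variable $\cos\theta$. Lemma 2.1 and $\mathcal E(0)=1$ give (2.4).

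The identity in (2.5) is classical [11, Chapter 28]. The operators $\partial_\theta^2-\Omega^2\cos^2\theta$ and $\partial_\sigma^2-\Omega^2\cos^2\sigma$ act in the same way on $e^{j\Omega\cos\theta\cos\sigma}$. Integration by parts shows that $f(\Omega\cos\theta)$ is an even solution of the differential equation in (2.2), hence a multiple of $y$. The identity extends to complex $\theta$.

To estimate $\mu$, put $Y(s)=y(js)$, $x=\Omega\cosh s$ and $v=(\Omega/b)\sinh s$ for $s\ge0$. Then
$$Y''+b^2(v^2-1)Y=0,\qquad \frac{dv}{ds}=\frac xb,\qquad a\min\{1,v\}\le x\le a\max\{1,v\}.$$
For this equation,
$$|h|\le\frac{v\max\{1,v\}}{2\gamma|v^2-1|^{3/2}},\qquad|d\log\rho|=\frac{v\,dv}{2|v^2-1|}.$$
Let $\eta=\frac14\gamma^{-2/3}<\frac12$. Because $\gamma\eta^{3/2}=1/8$, these bounds and (F2) verify the hypothesis of Lemma 2.1 on $0\le v\le1-\eta$ and on $v\ge1+\eta$. On the first interval, the integral of $b\sqrt{1-v^2}\,ds$ is at most $S(a)$.

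On $|v-1|\le\eta$ we have $b^2|v^2-1|\le\kappa^2:=3b^2\eta$, and the two sides are comparable at both ends. The logarithmic derivative of $\kappa Y^2+Y'^2/\kappa$ is at most $2\kappa$. The interval has $s$-length at most $4\eta b/a$, and $\kappa\eta b/a\lesssim1$. So $\mathcal E$ grows by at most a bounded factor there.

Combining the three intervals gives $\sqrt{x^2-a^2}\,Y^2\lesssim e^{2S(a)}$ for large $x$. On the other hand, stationary phase yields
$$\mu Y(s)=f(x)=\sqrt{\frac\pi{2x}}\Big(y(0)e^{j(x-\pi/4)}+y(\pi)e^{-j(x-\pi/4)}\Big)+o(x^{-1/2})$$
as $x\to\infty$. Thus $\limsup\sqrt x\,|\mu Y|=\sqrt{2\pi/b}$, which proves (2.5). $\square$

### 2.3. A lower bound on the error

We allow slightly more than a common denominator. Assume that $W$ is a continuous complex function on the band, and that for each $t\in[-1,1]$ there is a polynomial $P_t$ with
$$\deg P_t\le d,\qquad|e^{j\omega t}-W(\omega)P_t(\omega)|\le\delta\quad\text{for }|\omega|\le\Omega.\tag{2.6}$$
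Every scheme with error at most $\delta$ has this form. Indeed, zeros of its denominator on the band are shared by all numerators and can be cancelled.

Integrating (2.6) directly against $y$ is too crude when $b\ll a$. We instead split $y$ into dyadic pieces and attach a rational localizing factor to each. Every factor raises the degree by only two.

**Proposition 2.3.** *Assume (2.6). Let $a$ be characteristic of index $\ell$ with $\gamma\ge1/2$, and put $J=\lfloor\log_2(a/b)\rfloor$. If $\ell\ge d+1+2J$, then $\delta\gtrsim\varepsilon(a)$.*

**Proof.** Write $w(t)=y(\arccos t)$ and $X=a^2-\omega^2$, and define
$$F_\pm(\omega)=f(\omega)\mp jf'(\omega)=\int_{-1}^1e^{j\omega t}\,\frac{(1\pm t)w(t)}{\sqrt{1-t^2}}\,dt .$$

*Step 1: decomposition.* Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. The functions
$$\phi_0=1-\phi(4^J(1-t^2)),\qquad\phi_i=\phi(4^i(1-t^2))-\phi(4^{i-1}(1-t^2)),\quad1\le i\le J,$$
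sum to one. For a fixed sign put $\zeta_i=(1\pm t)\phi_i/\sqrt{1-t^2}$ and $m_i=\zeta_iw$, so that $F_\pm=\sum_{i=0}^J\hat m_i$.

The support of $\phi_0$ has measure $\lesssim b/a$ in the variable $\arccos t$, and $|y|\lesssim b^{-1/2}$ by (2.4). Therefore
$$\|m_0\|_1\lesssim\sqrt b/a\le\sqrt{b/a}\;X^{-1/4}.\tag{2.7}$$

Let $i\ge1$. On the support of $\phi_i$ we have $1-t^2\asymp4^{-i}$ and $q=a^2(1-t^2)+b^2t^2\asymp a^24^{-i}$. Equation (2.2) reads
$$w''+\Omega^2w=\frac{tw'-b^2w}{1-t^2}.$$
With $\alpha_i=2^{i/2}a^{-1/2}$, it follows from (2.4) and $a\le2b^2$ that
$$|w|\lesssim\alpha_i,\qquad|w'|\lesssim a\alpha_i,\qquad|w''+\Omega^2w|\lesssim4^ib^2\alpha_i .$$
Moreover, $|\zeta_i^{(k)}|\lesssim2^i4^{ik}$ for $k\le2$, and $4^i\le a^2/b^2\le4b^2$. Setting $r_i=4^ib^2$, we get
$$|m_i''+\Omega^2m_i|\lesssim2^i\alpha_i\,(4^ib^2+4^ia+16^i)\lesssim2^i\alpha_ir_i .$$
The function $m_i$ is smooth, and its support is a compact subset of $(-1,1)$ of measure $\lesssim4^{-i}$. Hence $n_i=m_i+(m_i''+\Omega^2m_i)/r_i$ satisfies
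$$\|n_i\|_1\lesssim2^{-i}\alpha_i=\sqrt{b/a}\;r_i^{-1/4},\qquad\hat m_i(\omega)=\frac{r_i}{r_i+\Omega^2-\omega^2}\,\hat n_i(\omega).\tag{2.8}$$

*Step 2: approximation.* On the band, the uniform distance to the space $\{WP:\deg P\le d\}$ is a continuous seminorm. By (2.6), every transform $\hat m$ therefore lies within $\delta\|m\|_1$ of that space. Replace $\hat m_0$ and all $\hat n_i$ by such approximations. We obtain
$$R_\pm=\frac{WP_\pm}{\prod_{i=1}^J(r_i+\Omega^2-\omega^2)},\qquad\deg P_\pm\le d+2J .$$
On the band, $r_i+\Omega^2-\omega^2\ge\max\{r_i,X\}$. By (2.7), (2.8) and the summation of two geometric series,
$$|R_\pm-F_\pm|\lesssim\delta\sqrt{\frac ba}\Big(X^{-1/4}+\sum_{i=1}^Jr_i^{-1/4}\min\Big\{1,\frac{r_i}X\Big\}\Big)\lesssim\delta\sqrt{\frac ba}\,X^{-1/4}.\tag{2.9}$$

*Step 3: winding.* The function $u=f/\mu$ is real on the band and has $\ell$ simple zeros there. For $\omega=\Omega\cos\theta$ we have $q=X$ and $\Omega\sin\theta\le\sqrt q$. So (2.4) gives
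$$|F_\pm/\mu|^2=u^2+u'^2\ge y^2+y'^2/q\gtrsim X^{-1/2}.$$
At both ends of the band, $|u|=b^{-1/2}=X^{-1/4}$.

Suppose that $\delta\le c|\mu|\sqrt{a/b}$ with a sufficiently small absolute constant $c$. By (2.9), the linear homotopy from $F_+/\mu$ to $R_+/\mu$ avoids zero, and its end points avoid the imaginary axis.

The curve $F_+/\mu=u-ju'$ crosses the imaginary axis exactly $\ell$ times. Each crossing is counterclockwise, since the argument has derivative one at a zero of $u$. Thus the argument of $R_+/\mu$ starts in some interval $k\pi+(-\frac\pi2,\frac\pi2)$ and ends in $(k+\ell)\pi+(-\frac\pi2,\frac\pi2)$. It increases by more than $(\ell-1)\pi$. In the same way, the argument of $R_-$ decreases by more than $(\ell-1)\pi$.

The argument of $P_+/P_-=R_+/R_-$ then increases by more than $2\pi(\ell-1)\ge2\pi(d+2J)$, contradicting (F1). We conclude from (2.5) that
$$\delta\gtrsim|\mu|\sqrt{a/b}\gtrsim e^{-S(a)}\sqrt a/b\ge e^{-S(a)}/\sqrt{2\gamma}.\qquad\square$$

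It remains to find a suitable characteristic value near $a_{d+1}$.

**Theorem 2.4.** *Assume (2.6). If $\Omega\ge\frac\pi2(d+1)$, then $\delta\ge1$. Otherwise, $\delta\gtrsim\varepsilon(a_{d+1})$.*

**Proof.** If $\delta<1$, the argument of $WP_{\pm1}$ differs from $\pm\omega$ by less than $\pi/2$. The argument of $P_1/P_{-1}$ then increases by more than $4\Omega-2\pi$, and (F1) gives $\Omega<\frac\pi2(d+1)$. This proves the first assertion. For the second, put $a_*=a_{d+1}$.

*Case 1: $d+1\ge2\Omega$.* Let $a^2$ be the Neumann eigenvalue of $-\partial_\theta^2+\Omega^2\cos^2\theta$ on $[0,\pi]$ whose eigenfunction has $d+1$ zeros. The min-max principle gives $a\ge d+1$. Thus $k:=\Omega/a\le1/2$, $\gamma\ge1/2$ and $J=0$, and Proposition 2.3 applies.

By (2.3), $L(a)\le d+1+k^2$, so $a\le a_*+k^2$. Convexity and (2.1) give
$$S(a)-S(a_*)\le k^2\big(\tfrac\pi2+\log\tfrac1k\big)\le1 .$$
Hence $\varepsilon(a)\gtrsim\varepsilon(a_*)$.

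*Case 2: $d+1<2\Omega$.* Now $\Omega>1/2$ and $a_*\le\pi\Omega$. By (2.1), $\varepsilon(a)\asymp\varepsilon(a_*)$ on $[a_*,a_*+9]$.

Let $\varrho$ be the value of $a/b$ at $a_*+9$. Its value at $a_*+6$ is at most $2\varrho$. By concavity, (2.1) and (2.3), the quantity $\vartheta(\pi)$ increases between these two points by at least
$$6\log(4\varrho)-\log(2\varrho^2)>\pi .$$
So $\vartheta(\pi)=\ell\pi$ for some integer $\ell$ and some $a\in[a_*+6,a_*+9]$. For this $a$ we have $\gamma\ge6$ and
$$\ell\ge L(a)-\frac1\pi\log\frac ab\ge d+1+\frac{11}\pi\log\frac ab\ge d+1+2J .$$
Proposition 2.3 completes the proof. $\square$

## 3. Finite-dimensional approximation

In this section $\ell\ge1$ is an integer with $\Omega\le\pi\ell/2$, and we write $a=a_\ell$ and $S=S(a)$. Note that $a\ge\ell\ge1$ and $\gamma\le2S/\pi$.

If $S$ is bounded by an absolute constant, the error bounds below are met by the *trivial scheme*, which equals $1$ for $t=0$ and $0$ otherwise. It is admissible and has error one.

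In the constructions we therefore assume $S\ge S_0$, where $S_0\ge4$ is a sufficiently large absolute constant. This implies $\gamma\ge1/2$. Indeed, either $a\ge2\Omega$ and $\gamma\ge a/2$, or $S\le\gamma(\frac\pi2+\log2)$ by (2.1).

### 3.1. Discretization

For $k=1,\dots,\ell$, define frequencies $\omega_k\in(-\Omega,\Omega)$ and weights $w_k$ by
$$\int_{\omega_k}^\Omega\sqrt{\frac{a^2-x^2}{\Omega^2-x^2}}\,dx=\Big(k-\frac12\Big)\pi,\qquad w_k=\frac{(-1)^{k-1}a}{a+\sqrt{a^2-\omega_k^2}}\sqrt{\frac{\Omega^2-\omega_k^2}{a^2-\omega_k^2}}.$$
We consider the barycentric interpolant
$$p(t;j\omega)=\frac{s_t(\omega)}{s_0(\omega)},\qquad s_t(z)=\sum_{k=1}^\ell\frac{w_ke^{j\omega_kt}}{z-\omega_k}.\tag{3.1}$$
For real $\omega$ we have $s_{-t}(\omega)=\overline{s_t(\omega)}=(-1)^\ell s_t(-\omega)$. So (3.1) is a symmetric scheme of order $\ell-1$.

The construction is inspired by the partial fraction expansion of the reciprocal of a prolate function [13] and by barycentric interpolation at prolate points [17]. In the quotient (3.1) the generating function cancels, so it need not be entire. This allows an explicit choice with branch cuts. For $\Im z\ge0$, put
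$$\varphi(z)=\int_\Omega^z\sqrt{\frac{\zeta^2-a^2}{\zeta^2-\Omega^2}}\,d\zeta,\qquad\chi(z)=1+\sqrt{1-z^2/a^2},\qquad\psi=\chi\cos\varphi .$$
We use principal square roots in the open upper half plane, and their limits from above on the real axis.

**Lemma 3.1.** *The function $\psi$ extends analytically to $\mathcal U=\mathbb C\setminus\{x\in\mathbb R:|x|\ge a\}$, has parity $(-1)^\ell$, and satisfies $|\psi|\le2$ on the band. For $|t|\le1$ and $z\in\mathcal U$,*
$$\frac{e^{jzt}}{\psi(z)}=s_t(z)+I_t(z),\qquad I_t(z)=\frac1\pi\int_{|x|\ge a}\frac{e^{jxt}\,\Im(1/\psi(x))}{x-z}\,dx.\tag{3.2}$$

**Proof.** On the band, $\varphi$ increases from $-\ell\pi$ to $0$. On each of the two adjacent intervals up to $\pm a$, its real part is constant and its imaginary part runs from $0$ to $S$. For real $|x|\ge a$ we have $\Im\varphi(x)=S$. Hence $\psi$ is real on $(-a,a)$ and extends by reflection. The parity and the bound can be read off on the band.

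Since $\varphi'=1+O(z^{-2})$, the harmonic function $\Im\varphi(z)-\Im z$ is bounded and tends to $S$ at infinity. It is nonnegative by the maximum principle. We also have $|\cos\varphi|\ge\sinh\Im\varphi$ and $|\chi|\ge1$. So the only zeros of $\psi$ are the simple zeros $\omega_k$, and differentiation gives $1/\psi'(\omega_k)=w_k$.

The same inequalities and the linear growth of $\chi$ give $e^{jzt}/\psi(z)=O(1/|z|)$ at infinity. Cauchy's formula for $e^{jzt}/\psi-s_t$ on $\mathcal U$ now yields (3.2). $\square$

**Lemma 3.2.** *For $|t|\le1$ and $z\in\mathcal U$,*
$$|I_t(z)|\lesssim\Lambda(z)\,\frac{e^{-S}}{\sqrt\gamma},\qquad\Lambda(z)=\sup_{|x|\ge a}\frac{|x|-\Omega}{|x-z|}.$$

**Proof.** For $x\ge a$ write $\varphi=\beta+jS$, with $\beta$ real. Then
$$\frac1{\cos\varphi}=2\sum_{k\ge0}(-1)^ke^{-(2k+1)S}e^{j(2k+1)\beta}.$$
By parity and conjugation, it suffices to prove, for all real $t$ and all $\nu\ge1$, that
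$$\Big|\int_a^\infty e^{j\Phi}\alpha\,dx\Big|\lesssim\frac{\Lambda}{\sqrt\gamma},\qquad\Phi=\nu\beta+tx,\quad\alpha=\frac1{\chi(x)(x-z)}.\tag{3.3}$$
Put $r=x-\Omega$. From $|\chi(x)|=x/a$ and $\beta'^2=1-b^2/(x^2-\Omega^2)$ we get
$$|\alpha|\le\frac{\Lambda a}{xr},\qquad\Phi''\ge\frac{xb^2}{(x^2-\Omega^2)^2}\ge\frac{\gamma a}{4xr^2}.\tag{3.4}$$
Let $x_*$ be the zero of $\Phi'$. If $\Phi'$ is always positive take $x_*=a$, and if it is always negative take $x_*=\infty$. Put $r_*=x_*-\Omega$.

Van der Corput's lemma [15, §VIII.1] bounds the integral over an interval by a constant times $(\inf\Phi'')^{-1/2}(\sup|\alpha|+\operatorname{Var}\alpha)$. By (3.4) and (F2), the range $r_*/2\le r\le2r_*$ contributes
$$\lesssim\Lambda\sqrt{a/(\gamma x_*)}\le\Lambda/\sqrt\gamma .$$

At most two intervals remain. For a point in one of them, integrate the bound on $\Phi''$ over $[r,2r]$ or $[r/2,r]$, whichever lies towards $r_*$. This gives $|\Phi'|\gtrsim\gamma a/(xr)$, and so $|\alpha/\Phi'|\lesssim\Lambda/\gamma$. One integration by parts, with (F2) applied to $\alpha/\Phi'$, bounds the contribution of these intervals by a constant times $\Lambda/\gamma$. Since $\gamma\ge1/2$, (3.3) follows. $\square$

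Together with Theorem 2.4, these lemmas give the main result.

**Theorem 3.3.** *Let $d\ge0$ be an integer and $\Omega>0$. If $\Omega\ge\frac\pi2(d+1)$, then $E_d(\Omega)=1$. Otherwise*
$$E_d(\Omega)\asymp\frac{e^{-S(a)}}{\sqrt{1+a-\Omega}},\qquad\text{where }L(a)=d+1 .$$
*The upper bound is attained by the scheme (3.1) with $\ell=d+1$ if $S(a)\ge S_0$, and by the trivial scheme otherwise.*

**Proof.** Only the error of (3.1) remains to be bounded. On the band we have $\Lambda\le1$ and $|\psi|\le2$, and (3.2) gives
$$p(t;j\omega)=\frac{e^{j\omega t}-\psi(\omega)I_t(\omega)}{1-\psi(\omega)I_0(\omega)}.$$
By Lemma 3.2, the denominator has modulus at least $1/2$ when $S_0$ is large, and the error is $\lesssim e^{-S}/\sqrt\gamma\asymp\varepsilon(a)$. $\square$

### 3.2. Behavior outside the band

Theorem 3.3 does not control the scheme outside the band, where large values could create spurious peaks. Adding a constant to the denominator prevents this.

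**Theorem 3.4.** *Let $N\ge1$, $0<\Omega\le\pi N$ and $a=a_{2N}$. There is an admissible scheme $p$ of order $2N$ with*
$$\operatorname{err}(p,\Omega)\lesssim e^{-S(a)}\sqrt{1+a-\Omega}\lesssim E_{2N-1}(\Omega)\log\frac2{E_{2N-1}(\Omega)}.$$

**Proof.** The second inequality follows from Theorem 3.3 and $\gamma\le2S/\pi$. For the first, take $\ell=2N$. We claim that, with $\eta=ce^{-S}\sqrt\gamma$ for a suitable absolute constant $c$,
$$|I_t(\omega)|\le\eta\ \text{ for }|\omega|\le a-\tfrac14,\qquad|s_t(\omega)|\le\eta\ \text{ for }|\omega|\ge a-\tfrac14.\tag{3.5}$$
The first bound follows from Lemma 3.2, because $\Lambda(z)\le4\gamma$ whenever $|\Re z|\le a-\frac14$.

For the second, consider the region
$$\mathcal R=\{z:\ \Re z\ge a-\tfrac14,\ \ |\Im z|\le(\Re z-\Omega)/\gamma\}.$$
On its slanted sides $\Lambda\le1+\gamma$. Thus $|I_t|\lesssim e^{-S}\sqrt\gamma$ on all of $\partial\mathcal R$. In the upper half of $\mathcal R$, the inequality $\Re\varphi'\ge0$ gives
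$$|\varphi'-1|\le|\varphi'^2-1|=\frac{b^2}{|z^2-\Omega^2|}\le\frac{2\gamma}{\Re z-\Omega}\le4 .$$
It follows that $\Im\varphi\ge S-1$ on $[a-\frac14,\infty)$. Integrating vertically, we get $\Im\varphi(z)\ge\Im z+S-3$. By reflection, $|e^{jzt}/\psi|\lesssim e^{-S}$ on both halves of $\partial\mathcal R$.

Now (3.2) bounds $s_t$ on $\partial\mathcal R$. This function is analytic in $\mathcal R$ and vanishes at infinity, so the maximum principle and symmetry prove (3.5).

For large $S_0$ we have $\eta\le1/12$. Define the symmetric scheme of order $2N$
$$\tilde p(t;j\omega)=\frac{s_t(\omega)}{s_0(\omega)+2\eta}.$$
There are three frequency ranges.

- If $|\omega|\ge a-\frac14$, then $|s_t|\le\eta\le s_0+2\eta$.
- If $\Omega\le|\omega|\le a-\frac14$, then $\psi>0$ because $\ell$ is even. Hence $|s_t|\le1/\psi+\eta\le s_0+2\eta$.
- On the band, $\tilde p=(e^{j\omega t}-\psi I_t)/(1+\psi(2\eta-I_0))$, with error at most $8\eta/(1-6\eta)\le16\eta$.

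Put $p=\tilde p/(1+16\eta)$ for $t\ne0$, and $p(0;\cdot)=1$. This scheme is admissible and has error at most $32\eta$. $\square$

**Remark 3.5.** An admissible scheme of order $2N$ leads to a matrix no larger than the one in [10]. It has a real realization
$$p(t;\lambda)=c_0(t)+c(t)^T(\lambda I-\Gamma)^{-1}e,$$
where $\Gamma$ is the companion matrix of the least common denominator and has no imaginary eigenvalues. Write the characteristic matrix of [10, Lemma 2.1] as $\lambda I-\sum_kK_ke^{\lambda t_k}$, with $t_k\in\{0,\pm\tau_i\}$. By a Schur complement,
$$\begin{bmatrix}\sum_kc_0(t_k)K_k&\sum_kc(t_k)^T\otimes K_k\\ e\otimes I_{2n}&\Gamma\otimes I_{2n}\end{bmatrix}$$
has characteristic polynomial $\det(\lambda I-\Gamma)^{2n}\det\big(\lambda I-\sum_kK_k\,p(t_k;\lambda)\big)$. Its size is at most $2n(2N+1)$, and the system data occur in one block row only.

## 4. Consequences for the algorithm

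### 4.1. Prediction of the $\mathcal H_\infty$ norm

We first show that $\operatorname{err}(p,\Omega)$ is itself a worst-case error of the predicted norm. In this subsection $\tau_0=0$. Put
$$\mathcal G(\omega,z)=C\Big(j\omega I-A_0-\sum_{i=1}^mA_iz_i\Big)^{-1}B+D .$$
As in [10, Proposition 4.1], the predicted norm $g(p)$ is the supremum over $\omega$ of $\sigma_1(\mathcal G(\omega,z))$ with $z_i=p(-\tau_i;j\omega)$.

For $\kappa\ge1$, let $\Sigma(\Omega,\kappa)$ consist of the stable systems (1.1) that have norm one, attain it on the band, and satisfy two conditions:

1. If $|\omega|\ge\Omega$ and all $|z_i|\le1$, then $\mathcal G(\omega,z)$ is defined and $\sigma_1(\mathcal G(\omega,z))\le1$.
2. If $|\omega|\le\Omega$ and $\Delta:=\max_i|z_i-e^{-j\omega\tau_i}|\le1/\kappa$, then $\mathcal G(\omega,z)$ is defined and $\sigma_1(\mathcal G(\omega,z)-G(j\omega))\le\kappa\Delta$.

Thus $\Omega$ delimits the relevant frequencies and $\kappa$ is a condition number. Every stable system with $\|G\|_{\mathcal H_\infty}=1>\sigma_1(D)$ belongs to such a class.

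**Proposition 4.1.** *Every symmetric scheme satisfies*
$$\sup_{\Sigma(\Omega,1)}|g(p)-1|\ge\operatorname{err}(p,\Omega),$$
*already on single-input single-output systems with five states and one delay. If $p$ is admissible and $\operatorname{err}(p,\Omega)\le1/\kappa$, then $|g(p)-1|\le\kappa\operatorname{err}(p,\Omega)$ on $\Sigma(\Omega,\kappa)$.*

**Proof.** The second assertion follows from conditions 1 and 2, since the norm is attained on the band.

For the first, let $0<\delta<\operatorname{err}(p,\Omega)$. By symmetry and continuity, there are $\tau\in[0,1]$ and $\omega_0\in(0,\Omega)$ for which $v=p(-\tau;j\omega_0)-e^{-j\omega_0\tau}$ is finite and $|v|>\delta$. Choose real $c_0,c_1$ such that $c(s)=c_0+c_1/(s+1)$ satisfies $e^{-j\omega_0\tau}+c(j\omega_0)=v/|v|$. For $\eta>0$ put
$$G_\eta(s)=V(s)\big(e^{-s\tau}+c(s)\big)V(s),\qquad V(s)=\frac{\eta s}{s^2+\eta s+\omega_0^2}.$$
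This series connection is a stable system (1.1) with five states, and $\mathcal G=V^2(z+c)$.

On the imaginary axis, $|V|\le1=V(j\omega_0)$. As $\eta\to0$, $V$ tends to zero uniformly outside any neighborhood of $\pm j\omega_0$ on that axis. Hence $\|G_\eta\|_{\mathcal H_\infty}$ is at least one and tends to one. For small $\eta$, the normalized system belongs to $\Sigma(\Omega,1)$, and its predicted norm is at least $(1+|v|)/\|G_\eta\|_{\mathcal H_\infty}>1+\delta$. $\square$

For $\Omega\le\pi N$, the smallest worst-case error on $\Sigma(\Omega,1)$ of a symmetric scheme of order $2N$ therefore lies between $E_{2N}(\Omega)$ and the bound of Theorem 3.4.

### 4.2. Number of discretization points

Let $\omega^\delta_{\rm opt}(N)$ be the supremum of $\omega^\delta(p)$ over all schemes of order $2N$, and $\omega^\delta_{\rm adm}(N)$ the supremum over the admissible ones.

**Theorem 4.2.** *There is an absolute constant $c$ with the following property. For $0<\delta\le1/2$, $\eta=\log(1/\delta)$ and all $N\ge N_0(\delta)$,*
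$$\Big|\,\omega^\delta_{\rm opt}(N)-\pi N+\frac1\pi\Big(\eta-\frac12\log\eta\Big)\log N\,\Big|\le c\log N,$$
$$\omega^\delta_{\rm opt}(N)\ge\omega^\delta_{\rm adm}(N)\ge\pi N-\frac1\pi\Big(\eta+\frac12\log\eta\Big)\log N-c\log N .$$

**Proof.** Fix $\gamma>0$. Integration of (2.1) gives, as $\Omega\to\infty$,
$$L(\Omega+\gamma)=\frac{2\Omega}\pi+\frac\gamma\pi\log\Omega+O_\gamma(1),\qquad S(\Omega+\gamma)=\frac{\pi\gamma}2+o(1).$$
For large $N$ we can choose $\Omega$ by continuity so that $L(\Omega+\gamma)$ equals $2N+1$, or so that it equals $2N$. In both cases,
$$\Omega=\pi N-\tfrac\gamma2\log N+O_\gamma(1).\tag{4.1}$$

The number $\gamma_\delta=\frac2\pi(\eta-\frac12\log\eta)$ satisfies $e^{-\pi\gamma_\delta/2}/\sqrt{1+\gamma_\delta}\asymp\delta$. Let $c_1$ be a large absolute constant. For large $N$, Theorem 3.3 gives $E_{2N}(\Omega)<\delta$ if $\gamma=\gamma_\delta+c_1$, and $E_{2N}(\Omega)>\delta$ if $\gamma=\gamma_\delta-c_1>0$. If $\gamma_\delta\le c_1$, we use instead $\omega^\delta_{\rm opt}(N)\le\pi N+\pi/2$, from the same theorem. With (4.1), this proves the first assertion.

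For the second, take $\gamma=\frac2\pi(\eta+\frac12\log\eta)+c_1$ in Theorem 3.4. The error is $\lesssim\delta e^{-\pi c_1/2}\sqrt{1+c_1}$, which is below $\delta$ for large $c_1$. $\square$

For comparison we determine the cut-off frequency plotted in [10]. There, $p_N(\cdot;\lambda)$ is the polynomial of degree at most $2N$ with $p_N(0;\lambda)=1$ that satisfies $p_N'=\lambda p_N$ at the $2N$ nonzero grid points. The first assertion below is a form of the classical resolution limit for polynomials [3].

**Proposition 4.3.** *Fix $0<\delta<1$ and let $N\to\infty$. For every grid, $\omega^\delta(p_N)\le2N+O_\delta(N^{1/3})$. For the Chebyshev extremal grid, $\omega^\delta(p_N)\ge2N-O_\delta(N^{1/3}\log\log N)$.*

**Proof.** Let $\omega=2N+k$ with an integer $k\ge1$. The Fejér kernel $\mathcal F_k$ has mean one and degree $k-1$, and $0\le\mathcal F_k(\theta)\le\pi^2/(k\theta^2)$ on $[-\pi,\pi]$. It is orthogonal to $p_N(\sin\theta;j\omega)e^{-j\omega\theta}$. The error at $\omega$ is therefore at least
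$$\Big|\frac1{2\pi}\int_{-\pi}^\pi e^{j\omega(\sin\theta-\theta)}\mathcal F_k\,d\theta\Big|\ge1-\frac1{2\pi}\int_{-\pi}^\pi\min\{2,\omega|\theta|^3\}\,\mathcal F_k\,d\theta\ge1-\frac{c\,\omega^{1/3}}k .$$
This exceeds $\delta$ for some $k=O_\delta(N^{1/3})$.

The nonzero Chebyshev points are the zeros of the polynomial
$$M(t)=\sqrt{1-t^2}\,\sin(2N\arcsin t)/t .$$
Following [12], put $\Psi(t)=\sum_{k\ge0}M^{(k)}(t)\lambda^{-k-1}$. Then $\lambda\Psi-\Psi'=M$ and $p_N=\Psi/\Psi(0)$. For $\lambda=j\omega$, variation of constants and $|M(t)|\le\min\{\pi N,1/|t|\}$ give
$$|p_N(t;j\omega)-e^{j\omega t}|\le\frac{1+\log(\pi N)}{|\Psi(0)|}.$$
For $0<\omega\le2N$, termwise integration shows that
$$|\Psi(0)|=\int_0^\infty\frac{\sqrt{1+x^2}\,\sinh(2N\operatorname{arsinh}x)}x\,e^{-\omega x}\,dx\gtrsim\exp\big((2N-\omega)N^{-1/3}\big).$$
In the last step we restricted the integral to $[N^{-1/3},2N^{-1/3}]$ and used $\operatorname{arsinh}x\ge x-x^3/6$. The second assertion follows. $\square$

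**Corollary 4.4.** *For fixed $0<\delta\le1/2$ and the Chebyshev scheme $p_N$ of [10],*
$$\lim_{N\to\infty}\frac{\omega^\delta_{\rm opt}(N)}{\omega^\delta(p_N)}=\lim_{N\to\infty}\frac{\omega^\delta_{\rm adm}(N)}{\omega^\delta(p_N)}=\frac\pi2 .$$

**Example 4.5.** Take $\Omega=2N$, the resolution limit of collocation. With $k=\Omega/a$ and $k'=b/a$, we have $L=\frac2\pi a\mathbf E(k)$ and $S=a(\mathbf K(k')-\mathbf E(k'))$, where $\mathbf E$ is the complete elliptic integral of the second kind. As $N\to\infty$, $k$ tends to the root $k\approx0.808$ of $\frac2\pi\mathbf E(k)=k$. The errors of both schemes of Section 3 then decay like $e^{-(r+o(1))N}$, with
$$r=2\big(\mathbf K(k')-\mathbf E(k')\big)/k\approx0.79 .$$
No scheme of order $2N$ has a larger rate.

## 5. Discussion of alternative approaches and concluding remarks

An alternative discussed in [10] is to approximate $G$ directly, which involves only $t\in[-1,0]$. The attainable accuracy for this approach follows from the same results.

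**Proposition 5.1.** *If $[-1,1]$ is replaced in Definition 1.1 by a closed interval of length $2h$ containing zero, then the smallest error of a scheme of order $d$ is $\asymp E_d(h\Omega)$.*

**Proof.** Let $t_c$ be the midpoint. Multiplying a scheme by $e^{-j\omega t_c}$ and rescaling gives (2.6) with bandwidth $h\Omega$. Theorems 2.4 and 3.3 then give the lower bound.

Conversely, let $p$ be a scheme on $[-1,1]$ with $\operatorname{err}(p,h\Omega)=\delta\le1/2$. The quotient
$$p\big((t-t_c)/h;\,h\lambda\big)\big/p\big(-t_c/h;\,h\lambda\big)$$
has order $d$ and error at most $4\delta$. If no such $p$ exists, the trivial scheme suffices. $\square$

At a fixed tolerance, a one-sided scheme thus needs asymptotically half as many poles as a two-sided one. We do not claim that these one-sided schemes are stable or bounded outside the band.

The results have three further limitations.

- The lower bound concerns schemes that serve all delays in an interval with the same poles. It does not apply to approximations tailored to a particular system or set of delays.
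- For admissible schemes, our two bounds differ by one pole and a factor logarithmic in the error. In Theorem 4.2 this affects only the coefficient of $\log\log(1/\delta)$, which remains undetermined for that class.
- The absolute constants have not been evaluated, and rounding errors have not been studied. In particular, we make no claim about the gain at the default values $N=15$ and $\delta=0.1$ of [10].
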